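\documentclass{IEEEtran}
\usepackage{cite,mathtools}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Relation Between Typical Functional Index Coding Problems and Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Network computation is equivalent to functional index coding in which the clients know subsets of the messages and demand functions of them. We ask what such a problem costs when the functions are typical, i.e., chosen uniformly at random. For codes that serve one instance at a time, we find the optimal length within a logarithmic term for every side information pattern. It depends only on how many bits each client lacks and demands. Codes that serve several instances together can do much better. For every pattern that is symmetric in the clients, we give a code based on coded caching that works for all functions. If each of $K$ clients lacks only its own $m$-bit message and demands $d\le m$ bits, this code uses at most $2\sqrt{md}$ bits per instance, whereas a single instance almost always needs about $\min\{m,Kd\}$ bits. For almost all functions and every symmetric pattern, we show that the code is optimal within $O(K+\log(s+N))$ bits among codes whose decoders are circuits with $s$-bit descriptions that may evaluate the functions, where $N$ is the total message length. For unrestricted decoders and one missing message per client, we prove optimality within $O(\log m)$ bits when $K=2$ or $m\ge K2^Kd$.
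\end{abstract}

\section{Introduction}

In the index coding problem \cite{BK}, a transmitter broadcasts to clients that already know some of its messages. In the \textit{functional index coding problem} \cite{FICP}, clients may know and demand functions of the messages. Gupta and Rajan \cite{GR} singled out the class in which every \textit{Has-set} is a subset of the messages and only the \textit{Want-sets} contain functions. Extending \cite{ESG,EEL}, they proved that this class is equivalent to network computation.

Their equivalence allows arbitrary functions. The codes in their examples, however, rely on special properties of the maximum, of sums and of the majority function, and most functions have no such properties. This leads to the question studied here. \textit{If the Has-sets and the lengths of the demands are fixed, how long is the optimal code for a typical choice of the demanded functions?}

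There are two obvious ways to satisfy a client. The transmitter can send the demanded value, or it can let the client recover all the messages. One expects that nothing else helps for a typical function. We confirm this for a single instance of the problem and refute it for several instances. A client that has recovered the messages of one instance can evaluate the demands of all the \textit{other} clients on it. These values then act as a cache, and the remaining demands can be met by coded multicasting.

Exact results on broadcasting functions mostly concern linear demands and linear side information. The optimal rate was found for two clients in \cite{SJ} and for three clients in \cite{YJ3}. The closest question to ours is that of Yao and Jafar \cite{YJK}, who study \textit{generic linear} functions for $K$ clients. For nonlinear functions, it was shown in \cite{SJ} that entropies do not determine the rate. Graph-theoretic bounds appear in \cite{FICP,RD} and, recently, in \cite{MKS}. We know of no earlier determination of the length or rate for typical nonlinear demands.

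In conventional index coding, serving several instances together is known to help on specially constructed problems \cite{AHLSW}. That gain disappears for long messages, since a long message is already a block of short ones. The gain found here persists for long messages and occurs for almost all demands.

We use several known ideas. The single-instance converse is a counting argument in the style of Shannon \cite{Sh}. The second phase of our code is the delivery scheme of Maddah-Ali and Niesen \cite{MN}, and the first phase resembles the coded multicast of \cite{LMYA}. Its two-client case is reminiscent of Feige's example for repeated games \cite{Fe}. Averaging over orders of the clients comes from the converses for caching with uncoded placement \cite{WTP,YMA}. Those converses assume that there is a placement phase, whereas ours has to extract one from the decoders. Decoders tailored to the functions are handled by a moment argument from the study of random oracles \cite{Im,ACDW}.

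\subsection{Contributions and Organization}
Our results are the following.
\begin{enumerate}
\item In Section~\ref{sec_one}, we find the optimal single-instance length, within a logarithmic term, for arbitrary \textit{Has-sets} and almost all demands (Theorem~\ref{thm_one}).
\item In Section~\ref{sec_code}, we give a block code for symmetric side information and arbitrary demands of equal length (Theorem~\ref{thm_code}). For a suitable pattern with $K$ clients and almost all long demands, it beats every single-instance code by a factor of at least about $\sqrt K/2$ (Corollary~\ref{cor_gap}).
\item In Section~\ref{sec_conv}, we prove a lower bound for almost all demands that allows any encoder but charges for the logarithm of the decoder size (Theorem~\ref{thm_conv}). It matches our code on every symmetric pattern when $K$ is fixed and the decoders have subexponential size (Corollary~\ref{cor_opt}).
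\item In Section~\ref{sec_free}, we remove the restriction on the decoders when each client lacks one message and either there are two clients (Theorem~\ref{thm_two}) or the messages are much longer than the demands (Theorem~\ref{thm_box}).
\end{enumerate}
The model is described in Section~\ref{sec_model}, and the cases left open are stated in Section~\ref{sec_disc}.

\section{System Model}\label{sec_model}
We work over $\F_2$, take logarithms to base two, and write $[n]=\{1,\ldots,n\}$.

\subsection{Functional Index Coding}
The messages together form a vector $z\in\F_2^N$. There are $K$ clients $R_1,\ldots,R_K$. Client $R_i$ knows a fixed subset $H_i(z)$ of the messages and demands $w_i(z)$, where $w_i:\F_2^N\to\F_2^{d_i}$. We write $w=(w_1,\ldots,w_K)$. The \textit{Has-sets} form the \textit{pattern} of the problem. For $A\subseteq[K]$, let $u(A)$ be the number of bits of $z$ known to no client in $A$, and let $u_i=u(\{i\})$.

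A \textit{block} consists of $n$ instances $z^1,\ldots,z^n$. Client $R_i$ knows $H_i(z^t)$ and demands $w_i(z^t)$ for every $t\in[n]$. A code of length $\ell$ has an encoder, which maps blocks to codewords in $\F_2^\ell$, and a decoder for each client. A codeword \textit{serves} a block if every decoder, given that codeword and its side information, outputs its demanded values. Unless stated otherwise, every block must be served by the codeword assigned to it. The least possible length is denoted by $\ell_n$, and the \textit{broadcast rate} is
\begin{align*}
\beta=\inf_n \ell_n/n .
\end{align*}

By \cite[Def.~2, Prop.~1]{GR}, $\ell_n$ is also the least bottleneck capacity for which the associated network computation problem, with $n$ instances, is solvable. Our bounds on $\ell_n$ therefore apply to those networks as well.

\subsection{Typical Demands}
Fix the pattern and $d_1,\ldots,d_K$. The demands are \textit{random} if all the values $w_i(z)$ are independent and uniform. A probability over random demands is thus a fraction of all possible choices of $w$. The same $w$ is used for every instance, and the code may be designed after $w$ is drawn.

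We use the Chernoff bound in the following form. If $X$ is binomial with mean at most $\mu$, then
\begin{align}\label{eq_ch}
\Pr[X\ge x]\le 2^{-x}\qquad\text{for all }x\ge6\mu .
\end{align}

\section{Codes for a Single Instance}\label{sec_one}
In this section, we show that the two obvious ways of satisfying a client are enough for one instance. Their costs combine by a maximum rather than a sum.

\begin{definition}
With the maximum over an empty set taken to be zero, let
\begin{align*}
h=\min_{T\subseteq[K]}\max\Big\{\max_{i\in T}u_i,\ \sum_{i\notin T}d_i\Big\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm_one}
For any pattern and random demands, with probability at least $1-2^{-N}$,
\begin{align*}
h-\log(6N)\le\ell_1\le h+\lceil\log(6K(N+K))\rceil .
\end{align*}
\end{theorem}
\begin{IEEEproof}
We show that each bound fails with probability at most $2^{-5N}$.

\textit{Constructing a code:} Let $T$ attain $h$. Put $D=\sum_{i\notin T}d_i$, $\mu=2^{h-D}\ge1$ and $x=6(N+K)\mu$. The transmitter first sends $v(z)=(w_i(z))_{i\notin T}$, which has $D$ bits and satisfies the clients outside $T$.

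Fix $z$ and $i\in T$. The number of $z'\ne z$ with $H_i(z')=H_i(z)$ and $v(z')=v(z)$ is binomial with mean at most $2^{u_i-D}\le\mu$. By \eqref{eq_ch}, all these numbers are smaller than $x$, except with probability $K2^N2^{-x}\le2^{-5N}$. Join $z$ to all such $z'$, for all $i\in T$. The resulting graph has maximum degree below $Kx$, so it has a proper coloring with $Kx$ colors. The transmitter also sends the color of $z$, from which each client in $T$ recovers $z$. The total length $D+\lceil\log(Kx)\rceil$ is the stated upper bound.

\textit{Converse:} We may assume that $h\ge1$. Taking $T=[K]$ shows that $h\le N$. Taking $T=\{i:u_i<h\}$ shows that the clients with $u_i\ge h$ demand at least $h$ bits in total. Select $h$ of these bits, and now put $\mu=2^{N-h}$.

For a fixed codeword, each selected bit is decoded by a Boolean function of a fixed set of at most $N-h$ message bits. There are at most $2^{h\mu}$ tuples of such functions. For each tuple, the number of $z$ at which all $h$ bits are correct is binomial with mean $\mu$. By \eqref{eq_ch}, this number is below $6N\mu$ for every tuple, except with probability $2^{h\mu-6N\mu}\le2^{-5N}$. Then no codeword of any code serves $6N\mu$ vectors, and hence $2^{\ell_1}\cdot6N\mu\ge2^N$.
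\end{IEEEproof}

\begin{remark}
The quantity $h$ depends on the \textit{Has-sets} only through their sizes. Their overlaps, which govern conventional index coding, affect only the logarithmic term.
\end{remark}

\section{From Functional Index Coding to Coded Caching}\label{sec_code}
In this section, we construct block codes that do exploit the overlaps, while using no property of the functions.

\begin{definition}\label{def_sym}
A problem is \textit{symmetric} if $d_i=d$ for all $i$ and, for each $S\subseteq[K]$, the number of message bits known to exactly the clients in $S$ is a number $m_{|S|}\ge0$ depending only on $|S|$. These bits are denoted by $z_S$. For $0\le\tau\le K$ and any $T\subseteq[K]$ of size $\tau$, let
\begin{align}\label{eq_rho}
\rho(\tau)=\sum_{S\subseteq[K]}m_{|S|}\frac{|T\setminus S|}{|T\cup S|}+d\,\frac{K-\tau}{\tau+1},
\end{align}
where $0/0=0$. Let $\rho^*=\min_\tau\rho(\tau)$.
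\end{definition}

\begin{theorem}\label{thm_code}
For every symmetric problem and every choice of the demanded functions, $\beta\le\rho^*$.
\end{theorem}
\begin{IEEEproof}
Fix $\tau$, and let $b=2K$ and $n=b\binom K\tau$. Divide the block into groups of $b$ instances, one group $z^T$ for each $T\subseteq[K]$ of size $\tau$. Regard the part $z_S^T$ of this group as a packet of $m_{|S|}$ symbols of $\F_{2^b}$.

\textit{Phase 1:} We deliver $z^T$ to all the clients in $T$. For $V\subseteq[K]$ and $0\le j<|V|$, let $\mathcal P(V,j)$ consist of the packets $z_S^T$ with $S\cup T=V$ and $|S|=j$. Each of these is unknown to $|V|-j$ clients of $V$. By symmetry, every client of $V$ lacks exactly
\begin{align*}
r=|\mathcal P(V,j)|\,\frac{|V|-j}{|V|}
\end{align*}
of them. As $|\mathcal P(V,j)|\le4^K=2^b$, there is an $r\times|\mathcal P(V,j)|$ Vandermonde matrix over $\F_{2^b}$ in which any $r$ columns are independent. The transmitter sends the corresponding $r$ combinations of the packets, and every client of $V$ recovers all of $\mathcal P(V,j)$.

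This is done for all $V$ and $j$. A client $i\in T\setminus S$ obtains $z_S^T$ from $\mathcal P(S\cup T,|S|)$, so every client in $T$ now knows $z^T$. The packet $z_S^T$ accounts for $b\,m_{|S|}|T\setminus S|/|T\cup S|$ transmitted bits. The total is $n$ times the sum in \eqref{eq_rho}.

\textit{Phase 2:} For each $V\subseteq[K]$ of size $\tau+1$, the transmitter sends the $bd$ bits
\begin{align*}
\sum_{j\in V}w_j\big(z^{V\setminus\{j\}}\big),
\end{align*}
where $w_j$ is applied to each instance of the group. A client $i\in V$ knows $z^{V\setminus\{j\}}$ for every $j\ne i$. It evaluates those terms, cancels them, and obtains $w_i(z^{V\setminus\{i\}})$. Thus $R_i$ learns $w_i(z^T)$ whenever $i\notin T$, and it can evaluate $w_i(z^T)$ itself whenever $i\in T$. This phase uses $bd\binom K{\tau+1}=nd(K-\tau)/(\tau+1)$ bits.

The length of the code is therefore $n\rho(\tau)$.
\end{IEEEproof}

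\begin{definition}
In the \textit{complementary problem}, there are $K\ge2$ messages of $m$ bits each. Client $R_i$ knows all of them except the $i$th, and demands $d$ bits.
\end{definition}

For this problem $h=\min\{m,Kd\}$ and
\begin{align}\label{eq_comp}
\rho(\tau)=\frac{\tau m}{K}+d\,\frac{K-\tau}{\tau+1}.
\end{align}

\begin{corollary}\label{cor_gap}
In the complementary problem with $d\le m$, all demands satisfy $\beta\le2\sqrt{md}$. If $m=Kd$, then random demands satisfy
\begin{align*}
\ell_1\ge Kd-\log(6K^2d)\quad\text{and}\quad\beta\le2d\sqrt K
\end{align*}
with probability at least $1-2^{-K^2d}$.
\end{corollary}
\begin{IEEEproof}
For $\tau=\lfloor K\sqrt{d/m}\rfloor$, each term of \eqref{eq_comp} is at most $\sqrt{md}$. The bound on $\ell_1$ is Theorem~\ref{thm_one} with $N=K^2d$.
\end{IEEEproof}

Thus any number of clients can be served with $2\sqrt{md}$ bits per instance, however unrelated their demands are.

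\begin{example}\label{ex_two}
Let $K=2$ and $z=(x,y)$, where $R_1$ knows $x$ and $R_2$ knows $y$. Two instances are served by sending
\begin{align*}
y^1+x^2\quad\text{and}\quad w_2(z^1)+w_1(z^2).
\end{align*}
Client $R_1$ recovers $y^1$, evaluates $w_1(z^1)$ and $w_2(z^1)$, and then obtains $w_1(z^2)$. Client $R_2$ proceeds likewise, starting from $x^2$. For $m=2d$ this takes $3d$ bits. Serving the two instances separately almost always takes about $4d$ bits. \hfill$\square$
\end{example}

\section{From Decoders of Bounded Size to Cache Placements}\label{sec_conv}
In this section, we show that codes with manageable decoders cannot do much better. A typical function has no short program. Hence, in measuring a decoder, we count an evaluation of $w$ as a single operation.

\begin{definition}\label{def_size}
A \textit{decoding circuit} is a Boolean circuit that may also contain evaluation gates, which map any $z\in\F_2^N$ to $w(z)$. A code has \textit{decoder size} $s$ if its $K$ decoders are decoding circuits that are jointly described by $s$ bits, in a fixed encoding that lists their inputs, gates and outputs.
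\end{definition}

The encoder is arbitrary, and the circuits may be chosen with full knowledge of $w$. We use only the following facts. There are at most $2^s$ descriptions of size $s$. Each of them determines $\ell$ and a block length $n\le s$, and each of its decoders evaluates $w$ at most $s$ times.

\begin{definition}
Let $\pi=(\pi_1,\ldots,\pi_K)$ be an order of the clients. For nonempty $T\subseteq[K]$, let $J$ be the first position with $\pi_J\in T$, and put
\begin{align*}
c(\pi,T)=\sum_{j<J}d_{\pi_j}+u(\{\pi_1,\ldots,\pi_J\}).
\end{align*}
Put $c(\pi,\emptyset)=\sum_id_i$. With $\lambda$ ranging over the probability distributions on orders, let
\begin{align*}
\gamma=\max_\lambda\ \min_{T\subseteq[K]}\ \E_{\pi\sim\lambda}\,c(\pi,T).
\end{align*}
\end{definition}

Taking $T=[K]$ shows that $\gamma\le N$.

\begin{theorem}\label{thm_conv}
For any pattern and random demands, the following holds with probability at least $1-2^{-N}$. For all $n$ and $s$, every code of decoder size $s$ that serves at least half of the blocks has
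\begin{align}\label{eq_conv}
\frac\ell n>\gamma-K-3-\log\big(s(2s+N)\big).
\end{align}
\end{theorem}

We first bound the probability that the clients succeed with no transmission at all. The role of a cache placement is played by the sets of clients that happen to evaluate $w$ at each true instance.

\begin{lemma}\label{lem_guess}
Let $w,z^1,\ldots,z^n$ be independent and uniform. Suppose that each client runs a fixed deterministic procedure that reads its side information, evaluates $w$ at no more than $q\ge1$ adaptively chosen points, and guesses its $n$ demanded values. Then all the guesses are correct with probability at most $(2^Kq+n)^n2^{-n\gamma}$.
\end{lemma}
\begin{IEEEproof}
Call $t\in[n]$ \textit{repeated} if $z^t=z^{t'}$ for some $t'<t$, and \textit{new} otherwise. For new $t$, let $T_t$ be the set of clients that evaluate $w$ at $z^t$.

\textit{Dividing into cases:} Fix the set of new indices and the sets $T_t$. By the definition of $\gamma$, we can choose an order $\pi$, depending only on these data, for which the average of $c(\pi,T_t)$ over the new $t$ is at least $\gamma$. For each repeated $t$, also fix an index $t'<t$ with $z^{t'}=z^t$. For each new $t$ with $T_t\ne\emptyset$, let $J_t$ be the first position of $\pi$ occupied by a member of $T_t$. Fix $a_t\in[q]$ such that client $\pi_{J_t}$ first evaluates $w$ at $z^t$ in its $a_t$th evaluation.

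There are at most $(n-1)+1+(2^K-1)q$ possibilities for each $t$, so there are at most $(2^Kq+n)^n$ cases. It suffices to show that each case occurs together with correct guesses with probability at most $2^{-n\gamma}$. New instances are distinct, so we may assume that the pairs $(J_t,a_t)$ are distinct.

\textit{Revealing the randomness:} Fix a case. For $j=1,\ldots,K$, reveal those message bits known to client $\pi_j$ that are still hidden, in increasing order of $t$. Then run that client until it has made its guesses, revealing $w$ only at the points that it evaluates. After the last client, reveal the remaining message bits in increasing order of $t$, and finally the rest of $w$.

If the case occurs and all the guesses are correct, then the following conditions hold.
\begin{itemize}
\item Let $t$ be repeated. Each of the $N$ bits of $z^t$ equals the corresponding bit of $z^{t'}$, which is revealed before it.
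\item Let $t$ be new with $T_t\ne\emptyset$. The $a_t$th evaluation of client $\pi_{J_t}$ is at a point where $w$ is still hidden. For all $j<J_t$, component $\pi_j$ of the answer equals the guess that client $\pi_j$ has already made for instance $t$. Moreover, the $u(\{\pi_1,\ldots,\pi_{J_t}\})$ bits of $z^t$ that are hidden at that moment later turn out to agree with the evaluated point. This prescribes $c(\pi,T_t)$ bits.
\item Let $t$ be new with $T_t=\emptyset$. The point $z^t$ differs from all other new instances, and $w(z^t)$ is hidden until the final step. It then equals the guesses of all the clients. This prescribes $c(\pi,\emptyset)$ bits.
\end{itemize}
Each prescribed bit is uniform given everything revealed before it, and its required value is determined by what was revealed before it. No bit is prescribed twice. Since $N\ge\gamma$, the choice of $\pi$ ensures that at least $n\gamma$ bits are prescribed. The probability is therefore at most $2^{-n\gamma}$.
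\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_conv}]
Fix a description of size $s$ whose parameters $n$ and $\ell$ violate \eqref{eq_conv}, and put $k=2s+N$. Let $p(w)$ be the fraction of blocks that are served by some codeword under these decoders. Then $p(w)^k$ is the probability that $k$ independent blocks are all served.

For each of the $2^{k\ell}$ sequences of $k$ codewords, running the decoders on the $k$ blocks gives procedures as in Lemma~\ref{lem_guess}, with $kn$ instances and $q=ks$. Since $n\le s$,
\begin{align*}
\E\,p(w)^k\le\Big(2^\ell\,(2^{K+1}ks)^n\,2^{-n\gamma}\Big)^k\le4^{-k}.
\end{align*}
Markov's inequality gives $\Pr[p(w)\ge1/2]\le2^{-k}$. Summing over all descriptions bounds the probability of failure by $\sum_{s\ge1}2^s2^{-2s-N}=2^{-N}$.
\end{IEEEproof}

\begin{corollary}\label{cor_opt}
For a symmetric problem with random demands, with probability at least $1-2^{-N}$, every code of decoder size $s$ has
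\begin{align*}
\frac\ell n>\rho^*-K-3-\log\big(s(2s+N)\big).
\end{align*}
The rate $\rho^*$ is attained, for all demands, with decoder size polynomial in $2^K$, $N$ and $d$.
\end{corollary}
\begin{IEEEproof}
Let $\pi$ be uniform and $|T|=\tau$. A given client outside $T$ precedes all the members of $T$ with probability $1/(\tau+1)$. For $T\ne\emptyset$, the bits $z_S$ are counted in $c(\pi,T)$ exactly when the first client of $S\cup T$ lies in $T\setminus S$. This has probability $|T\setminus S|/|T\cup S|$. Hence $\E\,c(\pi,T)=\rho(\tau)$ for every $T$, and $\gamma\ge\rho^*$.

The decoders in Theorem~\ref{thm_code} have $n\le2K2^K$, and they use only linear operations and at most $n$ evaluations each.
\end{IEEEproof}

In particular, let $K$ be fixed and let all message and demand lengths grow in proportion. For almost all demands, the best rate with decoder size $2^{o(N)}$ is then $\rho^*-o(N)$.

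\begin{example}
Suppose that there are $K$ messages of $m$ bits and that $R_i$ knows only the $i$th. For $\tau\ge1$, \eqref{eq_rho} becomes
\begin{align*}
\rho(\tau)=(K-1)m-(m-d)\frac{K-\tau}{\tau+1}.
\end{align*}
For $m=d$, this gives $h=\rho^*=(K-1)d$. The complementary problem with messages of $(K-1)d$ bits has the same $u_i$, and hence the same $h$, but it has $\rho^*\le2d\sqrt{K-1}$. So the overlaps of the \textit{Has-sets}, which hardly matter for one instance, can change the rate of decoders of subexponential size by a factor of order $\sqrt K$. \hfill$\square$
\end{example}

\begin{remark}\label{rem_needed}
The dependence on $s$ cannot be removed for all symmetric problems. Let $K=2$ and $m_0=m_1=d$, so that $\rho^*=2d$. Write $z=(x,y,v)$, where $R_1$ knows $x$ and $R_2$ knows $y$. Send $y^1+x^2$, $w_2(z^1)$ and $w_1(z^2)$. By \eqref{eq_ch}, except with probability $2^{1-5N}$, an exhaustive search always leaves $R_1$ with at most $6N$ candidates for $v^1$ and $R_2$ with at most $6N$ candidates for $v^2$. Sending the positions of the correct candidates gives $\beta\le3d/2+\lceil\log(6N)\rceil$.
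\end{remark}

\section{Converses for Unrestricted Codes}\label{sec_free}
We now return to the complementary problem and place no restriction on the encoder, the decoders or the block length.

\begin{theorem}\label{thm_two}
For the complementary problem with $K=2$ and random demands, with probability at least $1-2^{-m}$,
\begin{align*}
\rho^*-\log(9m)\le\beta\le\rho^*=\min\Big\{2d,\frac{m+d}2,m\Big\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm_code}. If $d>m$, keeping only $m$ bits of each demand leaves $\rho^*$ unchanged and cannot increase $\beta$. So assume that $d\le m$, and put $Q=2^m$ and $D=2^d$. With the notation of Example~\ref{ex_two}, define a $QD\times QD$ matrix by
\begin{align*}
A_{(x,a),(y,b)}=\mathbf 1[w_1(x,y)=a,\ w_2(x,y)=b].
\end{align*}
Write $A=D^{-2}U+B$, where $U$ is the all-one matrix.

\textit{The norm of $B$:} The matrix Bernstein inequality \cite[Th.~1.6]{Tr} states the following. Let $X_j$ be independent $p\times p$ real matrices with mean zero and operator norm at most $L$. If $\sum_j\E X_jX_j^{\mathsf T}$ and $\sum_j\E X_j^{\mathsf T}X_j$ have norm at most $\sigma^2$, then
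\begin{align*}
\Pr\Big[\Big\|\sum_jX_j\Big\|\ge\theta\Big]\le2p\exp\Big(\frac{-\theta^2/2}{\sigma^2+L\theta/3}\Big).
\end{align*}
The matrix $A$ is a sum of independent matrices $A_{xy}$, each with a single nonzero entry, and $B=\sum_{x,y}(A_{xy}-\E A_{xy})$. Both $\sum\E A_{xy}A_{xy}^{\mathsf T}$ and $\sum\E A_{xy}^{\mathsf T}A_{xy}$ equal $(Q/D)I$, and centering only decreases them in the semidefinite order. We may thus take $L=2$ and $\sigma^2=Q/D\ge1$. For $\theta=8m\sigma$, the probability is at most $2\cdot4^me^{-5m}\le2^{-m}$. Assume from now on that $\|B\|\le8m\sqrt{Q/D}$.

\textit{The blocks served by one codeword:} Fix a code and a codeword. The first decoder then maps each $\mathbf x=(x^1,\ldots,x^n)$ to some $\mathbf a=(a^1,\ldots,a^n)$. Let $F$ be the indicator vector of these pairs $(\mathbf x,\mathbf a)$, and define $G$ likewise for the second decoder. The number of blocks served is
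\begin{align*}
F^{\mathsf T}A^{\otimes n}G=\sum_{J\subseteq[n]}D^{-2(n-|J|)}\,F_J^{\mathsf T}B^{\otimes|J|}G_J,
\end{align*}
where $F_J$ and $G_J$ are obtained by summing $F$ and $G$ over the coordinates outside $J$. The entries of $F_J$ are nonnegative, and for each $\mathbf x_J$ their sum over $\mathbf a_J$ is $Q^{n-|J|}$. Therefore $\|F_J\|^2\le Q^{2n-|J|}$, and the same holds for $G_J$. Dividing by $Q^{2n}$, the fraction of blocks served is at most
\begin{align*}
\Big(D^{-2}+\frac{\|B\|}Q\Big)^n&\le\big(2^{-2d}+8m\,2^{-(m+d)/2}\big)^n\\
&\le\big(9m\,2^{-\rho^*}\big)^n .
\end{align*}
The $2^\ell$ codewords serve all the blocks, so $\ell/n\ge\rho^*-\log(9m)$.
\end{IEEEproof}

For two clients and almost all demands, the code of Example~\ref{ex_two} is thus optimal within $\log(9m)$ bits whenever $d\le m\le3d$. Two instances already give essentially all of the gain.

\begin{theorem}\label{thm_box}
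For the complementary problem with random demands and any fixed $k\in[K]$, with probability at least $1-1/m$,
\begin{align*}
\beta\ge\min\{kd,\ m/2^k\}-\log(3m).
\end{align*}
In particular, if $m\ge K2^Kd$, then $Kd-\log(3m)\le\beta\le\rho^*\le Kd$ with that probability.
\end{theorem}
\begin{IEEEproof}
Keep only the first $k$ clients, and set all messages after the $k$th to zero. This cannot increase $\beta$. For a real function $\phi$ on a product of $k$ finite sets, define
\begin{align*}
\|\phi\|_\square^{2^k}=\E\prod_{\omega\in\{0,1\}^k}\phi(x_{1,\omega_1},\ldots,x_{k,\omega_k}),
\end{align*}
where all the $x_{i,0}$ and $x_{i,1}$ are independent and uniform. This quantity is multiplicative under tensor products. We use the standard inequality \cite{BNS,VW}
\begin{align}\label{eq_box}
\big|\E\,\phi\,g_1\cdots g_k\big|\le\|\phi\|_\square,
\end{align}
which holds whenever $|g_i|\le1$ and $g_i$ does not depend on the $i$th argument.

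For $\chi\in\F_2^{kd}$, let $\phi_\chi(z)=(-1)^{\langle\chi,w(z)\rangle}$, and let $\alpha$ be the average of $\|\phi_\chi\|_\square$ over all $\chi$. Fix a codeword, and let $\hat w^t$ collect the decoder outputs for instance $t$. The indicator that the block is served equals
\begin{align*}
\E_{\chi_1,\ldots,\chi_n}\ \prod_{t}\phi_{\chi_t}(z^t)\ \prod_t(-1)^{\langle\chi_t,\hat w^t\rangle}.
\end{align*}
For fixed $\chi_1,\ldots,\chi_n$, the last product splits into one factor per client, and the factor of $R_i$ does not depend on the $i$th message of any instance. By \eqref{eq_box} and multiplicativity, the fraction of blocks served is at most $\alpha^n$. Hence $\beta\ge-\log\alpha$.

For $\chi\ne0$, the values of $\phi_\chi$ are independent uniform signs. The product defining $\|\phi_\chi\|_\square^{2^k}$ therefore has mean zero over $w$ unless $x_{i,0}=x_{i,1}$ for some $i$. By Jensen's inequality,
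\begin{align*}
\E\,\alpha\le2^{-kd}+(k2^{-m})^{1/2^k}\le3\cdot2^{-\min\{kd,\,m/2^k\}}.
\end{align*}
Markov's inequality completes the proof.
\end{IEEEproof}

\section{Discussion}\label{sec_disc}
We studied the functional index coding problems of \cite{GR} for typical demanded functions. For one instance, the optimal length is given, up to a logarithmic term, by a formula in the sizes of the \textit{Has-} and \textit{Want-sets}. For several instances of a symmetric problem, the transmitter can first let different clients recover different instances and then use coded caching. This can save a factor of order $\sqrt K$ for almost all functions. For fixed $K$ and almost all functions, it is asymptotically optimal among codes with decoders of subexponential size.

We have not determined the rate of unrestricted codes in general. Remark~\ref{rem_needed} shows that exhaustive search can beat our code on some symmetric patterns. For the complementary problem, Theorems~\ref{thm_two} and~\ref{thm_box} rule out more than a logarithmic improvement when $K=2$ or $m\ge K2^Kd$. We expect the same for all parameters, but have no proof. For example, when $m=Kd$ and $d$ is large, our bounds for unrestricted codes are of order $d\log K$ from below and $d\sqrt K$ from above. A second open direction is to find the asymmetric patterns for which the bound $\gamma$ of Theorem~\ref{thm_conv} can be attained.

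\end{document}
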